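# Bias Strength and the Complexity of Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distance biased game, two players play an $n\times n$ bimatrix game with payoffs in $[0,1]$, and each pays $d\|x-p\|_t^s$ for leaving a base strategy $p$. We ask how large $d$ must be before equilibria can be computed efficiently, either exactly or in time polynomial in $\log(1/\epsilon)$. We first consider all fixed rational exponents $s,t\ge1$, allowing $t=\infty$. If $s=1$, or if $s,t\in(1,2]$, the problem passes from PPAD-hard to polynomial time at $d=n^{s(1-1/t)+o(1)}$. For all other exponents it is PPAD-hard however large $d$ is. We then find the exact constants for the three standard biases. The threshold is $1/2$ for $L_1$, $n/2$ for $L_\infty$, and $n/\sqrt{32}$ for $L_2^2$. For symmetric $L_2^2$-biased games it is $n/6$, a value that comes from Grünbaum's projection constant. Both $L_2^2$ thresholds lie strictly below $n/4$, the threshold for uniqueness of equilibrium.

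## 1. Introduction

Finding a Nash equilibrium of a bimatrix game is PPAD-complete [Daskalakis et al. 2009; Chen et al. 2009]. In that problem the players care only about their payoffs. Caragiannis et al. [2014] introduced *biased games*, in which each player also has a base strategy and is penalised for moving away from it. They proved that equilibria exist under mild conditions, and they gave exponential time algorithms for the $L_1$ and $L_2^2$ penalties.

Deligkas, Fearnley and Spirakis [2015] studied *distance biased games*, where the penalty is $d\|x-p\|_t^s$. They gave constant approximations for the $L_1$, $L_2^2$ and $L_\infty$ penalties, and asked whether equilibrium computation in these games is PPAD-complete. They also observed that an $L_1$ bias of weight $d\ge1/2$ makes the base strategy dominant.

This observation suggests a general question. At $d=0$ the problem is hard, while for large $d$ the players hardly move. *Does a strong bias always make the game easy, and if so, how strong must it be?*

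One natural guess is that the game becomes easy when its equilibrium becomes unique, which can be certified by the monotonicity condition of Rosen [1965]. For unbiased games, Adsul et al. [2011] went one step past monotonicity by solving rank-1 games with binary search. Mehta [2014] proved that rank-3 games are PPAD-hard, by simulating circuits with two real inputs. These two papers are the closest to ours in technique, and we use ideas from both.

More recently, thresholds have been studied for logit fixed points [Wang 2026] and for network Cournot competition [Hajiaghayi and Mahdavi 2026]. Anagnostides et al. [2026] classified affine variational inequalities over $\ell_p$ balls, where the norm defines the feasible set rather than a penalty.

### 1.1. Our contribution

The table summarises our results. Here $c$ and $\delta$ are positive constants, and $\Gamma$ depends only on $s$ and $t$. The task is to find an $\epsilon$-equilibrium with $\epsilon$ given in binary. The last two rows also hold for exact equilibria.

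| Bias | Polynomial time | PPAD-hard |
|---|---|---|
| $s>1$, with $s>2$, $t>2$ or $t=1$ | – | every $d$ |
| $s=1$, with $t=1$ or $t>2$ | $d\ge\frac12n^{1-1/t}$ | $d\le cn^{1-1/t}$, $c<\frac12$ |
| $1\le s\le2$ and $1<t\le2$ | $d\ge\Gamma n^{s(1-1/t)}$ | $d\le n^{s(1-1/t)-\delta}$ |
| $s=t=2$ | $d\ge n/\sqrt{32}$ | $d=cn$, $c<1/\sqrt{32}$ |
| $s=t=2$, symmetric games | $d\ge n/6$ | $d=cn$, $c<1/6$ |

In the first two rows the reduction chooses the base strategies. In the other rows they are uniform.

**General distance biases.** We begin by showing that many biases never help. If the penalty has no curvature in some directions, then an arbitrary bimatrix game can be played in those directions with a tiny amount of probability. For the $L_1$ and $L_\infty$ norms, the same idea gives hardness up to the point where the base strategy becomes dominant. For the remaining biases we determine the exponent of the threshold.

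**$L_2^2$-biased games.** Our main result concerns the $L_2^2$ penalty, whose curvature is the same in every direction. There are three regimes.

- Above $n/4$, the equilibrium is unique.
- For $d=cn$ with $1/\sqrt{32}<c<1/4$, deciding whether there is a second equilibrium is NP-hard, but one equilibrium can be found in polynomial time.
- For $c<1/\sqrt{32}$, finding an equilibrium is PPAD-complete.

The threshold is the weight at which bounded payoffs can overcome the bias in *two* directions at once. The algorithm follows from a binary search in the spirit of Adsul et al., and most of the work is in the matching reduction. Near the threshold, almost every entry of both matrices is needed to cancel the bias in these two directions. A circuit must be simulated with the entries that remain, and its exponentially small signals must be protected from the constraint that probabilities sum to one.

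**Symmetric games.** For symmetric games the corresponding extremal problem is to maximise the second eigenvalue of a symmetric matrix with bounded entries. Its solution follows from the theorem of Chalmers and Lewicki [2010] on Grünbaum's conjecture. The extremal matrix comes from the regular hexagon, and we turn it into a reduction that matches the algorithm at $n/6$.

## 2. Preliminaries

We write $\Delta^n$ for the set of probability vectors in $\mathbb R^n$, $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector and $J$ for the all-ones matrix. We write $a_+=\max(a,0)$. For a nonnegative vector $\xi$, we use $|\xi|$ for the sum of its entries.

**Distance biased games.** A game consists of matrices $R,C\in[0,1]^{n\times n}$, base strategies $p,q\in\Delta^n$ and a weight $d>0$, all rational. The utilities are
$$T_r(x,y)=x^TRy-d\|x-p\|_t^s,\qquad T_c(x,y)=x^TCy-d\|y-q\|_t^s .$$
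The exponents $s,t\ge1$ are fixed and rational, except that we allow $t=\infty$. The game is *symmetric* if $C=R^T$ and $p=q$. When $s=t=2$ and the base strategies are uniform, the penalty equals $d\,x^Tx$ up to a constant. These are the *inner product* games of Deligkas et al.

**Solution concepts.** In an $\epsilon$-equilibrium, neither player gains more than $\epsilon$ by deviating. An equilibrium is a $0$-equilibrium, and one exists because the utilities are concave in the players' own strategies.

A *weight function* $d(n)$ is a positive rational computable in time polynomial in $n$. The problem $\mathrm{Biased}(s,t,d)$ takes an $n\times n$ game of weight $d(n)$ and a number $\epsilon>0$ in binary, and asks for an $\epsilon$-equilibrium.

**Known results.** We use the following facts.

1. Finding a $1/m$-equilibrium of an $m\times m$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard [Chen et al. 2009].
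2. A *linear circuit* uses rational constants, addition, maximum and multiplication by rational constants. Finding an exact fixed point of a linear circuit that maps $[0,1]^k$ to itself is in PPAD [Etessami and Yannakakis 2010]. It is PPAD-hard for $k=2$ [Mehta 2014, Theorem 14].
3. Rational convex quadratic programs can be solved exactly in polynomial time [Kozlov et al. 1980].
4. For $1<t\le2$, the function $\frac12\|\cdot\|_t^2$ is $(t-1)$-strongly convex with respect to $\|\cdot\|_t$ [Ball et al. 1994].
5. Every $n\times n$ orthogonal projection $P$ of rank two satisfies $\sum_{i,j}|P_{ij}|\le4n/3$ [Chalmers and Lewicki 2010; Deręgowska and Lewandowska 2022, Theorem 2.1].

## 3. Biases with flat directions

In this section we prove the first two rows of the table. Given a base strategy $p$ and a payoff vector $g\in[0,1]^n$, let
$$U(x)=g^Tx-d\|x-p\|_t^s.$$

A *flat configuration* consists of rational $p$, $g$ and $x^0\in\Delta^n$, a set $E$ of $m$ rows, a further row $o$, and rationals $\beta>0$, $\Lambda\ge0$ and $0<\eta_0\le x^0_o$. For a fixed constant $\kappa>2$, they must satisfy three conditions.

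- **(F1)** The strategy $x^0$ maximises $U$ over $\Delta^n$.
- **(F2)** For every $i\in E$ we have $x_i^0=0$ and $2\beta\le g_i\le1-2\beta$.
- **(F3)** For every $\xi\ge0$ supported on $E$ with $|\xi|\le\eta_0$, we have $U(x^0+\xi-|\xi|e_o)\ge U(x^0)-\Lambda|\xi|^\kappa$.

**Lemma 3.1.** *Suppose that, given $m$, we can compute in time polynomial in $m$ a size $n$ and a flat configuration of weight $d(n)$ with $|E|=m$. Then $\mathrm{Biased}(s,t,d)$ is PPAD-hard.*

*Proof.* Take an $m\times m$ bimatrix game indexed by $E$. After shifting payoffs, the row player maximises a payoff $A\in[1,2]^{E\times E}$ and the column player minimises a cost $B\in[1,2]^{E\times E}$. Extend both matrices by zeros.

Let $\theta=1/(20m)$. Choose a positive rational $\eta\le\eta_0/3$ such that
$$\Lambda(3\eta)^\kappa\le\epsilon:=\beta\theta\eta^2/2 .$$
Since $\kappa>2$, polynomially many bits suffice. Give both players the base strategy $p$, and set
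$$R_{ij}=g_i+\beta(A_{ij}-\eta)\ \text{ for } i\in E,\qquad C_{ij}=g_j+\beta(\eta-B_{ij})\ \text{ for } j\in E.$$
Otherwise set $R_{ij}=g_i$ and $C_{ij}=g_j$. By (F2), all payoffs lie in $[0,1]$.

Let $(x,y)$ be an $\epsilon$-equilibrium, and let $\xi,\zeta$ be the restrictions of $x,y$ to $E$. Put $\pi=A\zeta-\eta\mathbf 1$ and $\pi'=\eta\mathbf 1-B^T\xi$, as vectors indexed by $E$. Then
$$T_r(x,y)=U(x)+\beta\pi^T\xi,\qquad T_c(x,y)=U(y)+\beta\pi'^T\zeta .$$
Consider the deviation to $x^0+\xi'-|\xi'|e_o$, where $|\xi'|\le3\eta$. By (F1) and (F3), it gives $\pi^T(\xi'-\xi)\le\theta\eta^2$. Taking $\xi'=0$ and $\xi'=\xi+\eta e_i$, we obtain:

- (a) $\pi^T\xi\ge-\theta\eta^2$;
- (b) if $|\xi|\le2\eta$, then $\pi_i\le\theta\eta$ for all $i\in E$.

The same statements hold for $\pi'$ and $\zeta$.

Suppose that $|\zeta|\le\eta/4$. Then every $\pi_i\le-\eta/2$, so (a) gives $|\xi|\le\eta/4$. Hence every $\pi'_j\ge\eta/2$, which contradicts (b) for the column player. Thus $|\zeta|>\eta/4$.

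Now (a) for the column player gives $|\xi||\zeta|\le\xi^TB\zeta\le\eta|\zeta|+\theta\eta^2$, so $|\xi|\le2\eta$. Next, (b) for the row player gives $|\zeta|\le(1+\theta)\eta\le2\eta$. Finally, (b) for the column player gives $2|\xi|\ge(1-\theta)\eta$, so $|\xi|>\eta/4$.

Under the profile $(\xi/|\xi|,\zeta/|\zeta|)$, the row player's regret in the original game is therefore
$$\frac{\max_i\pi_i-\pi^T\xi/|\xi|}{|\zeta|}\le\frac{\theta\eta+4\theta\eta}{\eta/4}=\frac1m .$$
The column player's regret is bounded in the same way. ∎

**Theorem 3.2.**

1. *If $s>1$, and $s>2$ or $t>2$ or $t=1$, then $\mathrm{Biased}(s,t,d)$ is PPAD-hard for every weight function $d$.*
2. *If $s=1$ and $d\ge\frac12n^{1-1/t}$, then $(p,q)$ is an equilibrium.*
3. *If $s=1$, and $t=1$ or $t>2$, then $\mathrm{Biased}(1,t,d)$ is PPAD-hard whenever $d(n)\le cn^{1-1/t}$ for a constant $c<1/2$.*

*Proof.* For the second claim, observe that
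$$(x-p)^TRy=(x-p)^T(Ry-\tfrac12\mathbf 1)\le\tfrac12\|x-p\|_1\le\tfrac12n^{1-1/t}\|x-p\|_t. \tag{1}$$

For the other claims we construct flat configurations. To check (F1), it suffices to find a subgradient $v$ of the penalty at $x^0$ such that $x^0$ is supported on the largest entries of $g-v$.

*The case $s>2$.* Take $n=m+1$, $p=x^0=e_o$, $g=\frac12\mathbf 1$, $\beta=1/4$ and $\eta_0=1$. The loss in (F3) is at most $d(2|\xi|)^s$.

*The case $t=1$.* Use $E$ and three further rows $o,\ell,\ell'$. For a rational $u\in(0,1]$, let
$$p=ue_\ell+(1-u)e_{\ell'},\qquad x^0=ue_o+(1-u)e_{\ell'},\qquad a=ds(2u)^{s-1}.$$
If $s>1$, choose $u$ so that $a\le1/4$, and let $\gamma=1/2$. If $s=1$, take $u=1$ and $\gamma=d+1/2$. In both cases $2a\le\gamma<1$.

Let $g_\ell=0$, let all other entries of $g$ equal $\gamma$, and let $\beta=(1-\gamma)/2$. The vector with entry $-a$ at $\ell$ and $a$ elsewhere is a subgradient that proves (F1). With $\eta_0=u$, the loss in (F3) is zero.

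*The case $t>2$.* Use $E$, the row $o$, $h$ *high* rows and $h$ *low* rows. Let $0<u\le1/(2h)$. Both $p$ and $x^0$ put probability $1-hu$ on $o$. In addition, $p$ puts $u$ on each low row, while $x^0$ puts $u$ on each high row. Let
$$a=ds(2h)^{s/t-1}u^{s-1}.$$
The vector $v$ that equals $a$ on high rows, $-a$ on low rows and $0$ elsewhere is a subgradient at $x^0$. If $a\le1/2$, then $g=\frac12\mathbf 1+v$ satisfies (F1) and (F2) with $\beta=1/4$.

When $s>1$, we obtain $a\le1/2$ by fixing $h$, and hence $n$, and then making $u$ small. When $s=1$, we have $a\le c(n/2h)^{1-1/t}$, so it suffices to make $h$ larger than a constant multiple of $m$. We take $2h$ and $1/u$ to be suitable perfect powers, so that $a$ is rational.

Let $\eta_0=u$. For $t=\infty$, the loss in (F3) is zero. For finite $t$, the shift increases $\|x-p\|_t^t$ from $2hu^t$ by at most $2|\xi|^t$. The penalty at $x^0$ is at most $d$, so the loss is at most
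$$d\big[(1+|\xi|^t/u^t)^{s/t}-1\big]\le d\,2^su^{-t}|\xi|^t .$$

In each case all numbers have polynomial bit length, so Lemma 3.1 applies. ∎

The arXiv version of Deligkas et al. [2015] states that an $L_\infty$ bias with $d\ge1$ makes the base strategy dominant. This does not hold. If $n=4$, $d=1$, $p$ is uniform and the rows pay $1,1,0,0$, then moving to $(\frac12,\frac12,0,0)$ gains $1/2$ and costs $1/4$. Theorem 3.2 shows that the threshold is $n/2$.

## 4. Biases with curvature

We now turn to the remaining exponents, $1\le s\le2$ and $1<t\le2$. We first show that a strong bias makes the best response map a contraction.

**Lemma 4.1.** *Let $s,t\in(1,2]$ and $d\ge n^{s(1-1/t)}/((s-1)(t-1))$. If $x,x'$ are best responses to $y,y'$ respectively, then $\|x-x'\|_1\le\frac12\|y-y'\|_1$.*

*Proof.* Let $\rho=n^{1/t-1}$, so that $\|v\|_t\ge\rho\|v\|_1$ for all $v$, and $d\ge\rho^{-s}$. A best response $x$ is at least as good as $p$. By (1), this gives $d\|x-p\|_t^s\le\|x-p\|_t/\rho$, and hence $\|x-p\|_t\le\rho$.

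Along a line, write $\phi(\alpha)=\|u+\alpha v\|_t$. At all but finitely many points we have $\phi''\ge0$ and, by Fact 4, $\phi\phi''+\phi'^2\ge(t-1)\|v\|_t^2$. Therefore
$$(\phi^s)''=s\phi^{s-2}\big(\phi\phi''+(s-1)\phi'^2\big)\ge(s-1)(t-1)\phi^{s-2}\rho^2\|v\|_1^2. \tag{2}$$
Since $\phi^s$ is convex and $s\le2$, the penalty is $1$-strongly convex with respect to $\|\cdot\|_1$ on the ball $\|x-p\|_t\le\rho$. Adding the optimality inequalities for $x$ and $x'$ gives
$$\|x-x'\|_1^2\le(x-x')^T(R-\tfrac12J)(y-y')\le\tfrac12\|x-x'\|_1\|y-y'\|_1 .\qquad∎$$

**Theorem 4.2.** *Let $1\le s\le2$ and $1<t\le2$. There is a constant $\Gamma$ such that $\mathrm{Biased}(s,t,d)$ can be solved in polynomial time if $d(n)\ge\Gamma n^{s(1-1/t)}$. For every constant $\delta>0$, it is PPAD-hard if $d(n)\le n^{s(1-1/t)-\delta}$, even with uniform base strategies.*

*Proof.* For $s=1$, the algorithm is given by Theorem 3.2. For $s>1$, the ellipsoid method approximates the value of a best response in time polynomial in the number of digits required. By (2) with $\phi\le2$, the penalty is strongly convex on the whole simplex, so the method also approximates the best response itself.

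By Lemma 4.1, iterating these responses converges geometrically to the equilibrium, up to twice the error of one step. The utilities are $O(d)$-Lipschitz in $L_1$, so $O(\log(d/\epsilon))$ rounds suffice.

For hardness, take an $m\times m$ bimatrix game and make $n/m$ copies of every strategy. A mixed strategy that treats copies equally differs from the uniform strategy by at most $m/n$ in each coordinate. Its penalty is therefore at most $m^sn^{-\delta}$, which is at most $1/(2m)$ for some $n$ polynomial in $m$. Penalties are nonnegative, so merging the copies in a $1/(2m)$-equilibrium gives a $1/m$-equilibrium of the original game. ∎

## 5. $L_2^2$-biased games

In this section $s=t=2$, and we compute exact equilibria. Let $\Pi$ denote Euclidean projection onto $\Delta^n$. The unique best response to $y$ is $\Pi(p+Ry/(2d))$.

We have $\Pi(a)_i=(a_i-\lambda)_+$, where $\lambda=\max_k(S_k-1)/k$ and $S_k$ is the sum of the $k$ largest entries of $a$. A linear circuit can compute this with a sorting network. By Fact 2, finding an equilibrium is therefore in PPAD.

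### 5.1. A polynomial-time algorithm

Let $Z$ be a simplex or a product of two simplices, and let $\Phi(z)=Qz+b$ be a rational affine map. We say that $z\in Z$ *solves $\Phi$ up to $e$* if, for each simplex, there is a number $\lambda$ such that all of its coordinates $i$ satisfy
$$\Phi_i(z)\ge\lambda-e,\qquad\text{and}\qquad\Phi_i(z)\le\lambda+e\ \text{ whenever } z_i>0. \tag{3}$$
A *solution* has $e=0$. Equivalently, $\Phi(z)^T(z'-z)\ge0$ for all $z'\in Z$. A solution exists by Brouwer's theorem, and it is unique if $Q+Q^T$ is positive definite.

Once a support is fixed, minimising $e\ge0$ subject to (3) is a linear program whose data come from $Q$ and $b$. Thus there is a number $e_0>0$ of polynomial bit length such that each of these programs has optimum either zero or greater than $e_0$. Given a solution up to $e_0$, the program for its support returns an exact solution. We call this step *rounding*.

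Suppose that $Q+Q^T$ has at most one negative eigenvalue. Symmetric Gaussian elimination writes it as a rational combination of matrices $ww^T$, with at most one negative coefficient. So we can compute rational $w$ and $\beta\ge0$ such that the symmetric part of $Q+\beta ww^T$ is positive semidefinite. The following algorithm adapts the binary search of Adsul et al. [2011].

> **Algorithm 1. Binary search along one direction**
>
> 1. Set $\eta=e_0/2$. For $\theta\in\mathbb R$, let $z(\theta)$ be the solution of $\Phi_\theta(z)=\Phi(z)+\beta(w^Tz-\theta)w+\eta z$.
> 2. Bisect $[-\|w\|_1,\|w\|_1]$ according to the sign of $h(\theta)=w^Tz(\theta)-\theta$, until $\beta\|w\|_\infty|h(\theta)|\le\eta$.
> 3. Round $z(\theta)$ and return the result.

**Lemma 5.1.** *If $Q+Q^T$ has at most one negative eigenvalue, then Algorithm 1 finds a solution of $\Phi$ in polynomial time.*

*Proof.* The symmetric part of the matrix of $\Phi_\theta$ is at least $\eta I$, so $z(\theta)$ is unique. To compute it, minimise $z^T\Phi_\theta(z)-\sum\lambda$ subject to $z\in Z$ and $\Phi_{\theta,i}(z)\ge\lambda$, with one variable $\lambda$ for each simplex. This is a convex quadratic program. Its objective is nonnegative and vanishes exactly at solutions.

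Adding the variational inequalities for $\theta$ and $\theta'$ gives
$$\|z(\theta)-z(\theta')\|_2\le\beta\|w\|_2|\theta-\theta'|/\eta .$$
Hence $h$ has a Lipschitz constant of polynomial bit length. It is nonnegative at the left endpoint and nonpositive at the right endpoint, so the bisection stops after polynomially many steps. At that point $\|\Phi_\theta(z(\theta))-\Phi(z(\theta))\|_\infty\le e_0$, and rounding succeeds. ∎

**Theorem 5.2.** *An exact equilibrium of an $L_2^2$-biased game can be found in polynomial time if $d\ge n/\sqrt{32}$, or if the game is symmetric and $d\ge n/6$. If $d>n/4$, then the equilibrium is unique.*

*Proof.* The equilibria are the solutions of
$$\Phi(x,y)=\big(2d(x-p)-(R-\tfrac12J)y,\ \ 2d(y-q)-(C-\tfrac12J)^Tx\big).$$
The symmetric part of its matrix has eigenvalues $2d\pm\sigma_i/2$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $R+C-J$. The entries of $R+C-J$ lie in $[-1,1]$, so $\sum_i\sigma_i^2\le n^2$. The bound $\sigma_1\le n$ gives uniqueness for $d>n/4$. The bound $\sigma_2\le n/\sqrt2$ shows that Lemma 5.1 applies for $d\ge n/\sqrt{32}$.

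In a symmetric game, $(x,x)$ is an equilibrium whenever $x$ is a solution of $2d(x-p)-(R-\frac12J)x$. The symmetric part of this map is $2dI-S$, where $S=\frac12(R+R^T-J)$ has entries in $[-\frac12,\frac12]$. Let $P$ project onto two leading eigenvectors of $S$. By Fact 5,
$$2\lambda_2(S)\le\operatorname{tr}(SP)\le\tfrac12\sum_{i,j}|P_{ij}|\le\tfrac23n .$$
Hence Lemma 5.1 applies for $d\ge n/6$. ∎

In an $\epsilon$-equilibrium, each strategy is within Euclidean distance $\sqrt{\epsilon/d}$ of the best response. The pair of best responses therefore solves $\Phi$ up to $\sqrt{n\epsilon/d}$. By rounding, the PPAD-hardness results below also hold for $\mathrm{Biased}(2,2,d)$.

### 5.2. Simulating a circuit

We now prepare the reductions. Let $G_0:[0,1]^k\to[0,1]^k$ be a linear circuit, with $k\in\{1,2\}$. Define
$$G(z)=\tfrac1{10}G_0(\operatorname{clip}(10z)),$$
where $\operatorname{clip}$ truncates each coordinate to $[0,1]$. Then $G$ maps $\mathbb R^k$ into $[0,\frac1{10}]^k$, and its fixed points correspond to those of $G_0$.

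For any rational $\delta\in(0,\frac12]$, we can write $G$ in terms of $m$ *gates*:
$$\hat\xi_g(z)=\Big(b_g+v_g^Tz+\sum_{h<g}w_{gh}\hat\xi_h(z)\Big)_+,\qquad\sum_g\hat\xi_g(z)\,o_g=\gamma\,(G(z)-z).$$
Here $\gamma>0$, the number $m$ does not depend on $\delta$, and
$$|b_g|+\|v_g\|_1+\sum_h|w_{gh}|\le\delta\ \text{ for all } g,\qquad\sum_g\|o_g\|_1\le\delta .$$
We set $w_{gh}=0$ for $h\ge g$.

To obtain this form, replace $\max(a,b)$ by $b+(a-b)_+$ and expand the linear operations. Add $2k$ gates for the positive and negative parts of $G(z)-z$. Then scale gate $g$ by $\alpha^g$ for a small rational $\alpha$, which shrinks every coefficient inside a gate by at least the factor $\alpha$. Finally, choose $\gamma$ small. All numbers have polynomial bit length.

Our games will evaluate the gates correctly unless certain nonnegativity constraints bind. The next lemma will rule this out. In our applications, $V$ is the total size of the multipliers of those constraints.

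**Lemma 5.3.** *Let $N\ge100$, $V\ge0$ and $\|z\|_\infty\le2$. Suppose that*
$$\xi_g=\Big(b_g+v_g^Tz+\sum_hw_{gh}\xi_h+e_g\Big)_+\quad\text{with }|e_g|\le3V,$$
*and that $D=\frac1N\sum_g\xi_go_g$ satisfies $\|D\|_1\le2V$ and $z^TD\ge V/2$. Then $V=0$, $\xi=\hat\xi(z)$ and $G(z)=z$.*

*Proof.* Induction on $g$ gives $|\xi_g-\hat\xi_g(z)|\le6V$. Suppose that $V>0$. The two conditions on $D$ imply $\|z\|_\infty\ge1/4$. Since $\|G(z)\|_2<1/4$, we have $z^T(G(z)-z)<0$. Hence $z^TD\le12\delta V/N<V/2$, a contradiction.

So $V=0$. This gives $\xi=\hat\xi(z)$ and $D=0$, and therefore $G(z)=z$. ∎

Both reductions use uniform base strategies and $d=cn$. There are $n=N+m$ rows, where $N\ge100m$. Of these, $N$ are *bulk* rows, and the others correspond to the gates. We take
$$R=\tfrac12J+\tfrac{2d}{N}A,\qquad\text{where every entry satisfies}\quad|A_{ij}|\le\min\{2,\ N/(4cn)\}.$$
The payoffs then lie in $[0,1]$. A strategy $x$ is a best response to $y$ exactly when, for some $\lambda$,
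$$Nx_i=(\lambda+(Ay)_i)_+\quad\text{for every row } i. \tag{4}$$

We write $X_i=Nx_i$ for bulk rows and $\xi_g=Nx_g$ for gates, and we define $D$ as in Lemma 5.3. Let $\mu=\sum_gx_g$ be the probability placed on the gates. The numbers in (4) differ by at most $4$, and the smallest is at most $1$. Hence $\mu\le5m/N\le1/20$.

We use $\mathbb E$ for the average of a function over its domain. For example, $\mathbb EX=1-\mu$.

### 5.3. Hardness for symmetric games

We place on the bulk a symmetric matrix $K$ and orthogonal functions $f=(f_1,\dots,f_k)$ of mean zero.

- For $k=1$, let $f_1$ equal $1$ on half of the bulk and $-1$ on the other half. Let $K_{ij}=f_1(i)f_1(j)$ and $\rho_1=1$.
- For $k=2$, divide the bulk into six equal classes arranged in a cycle. Let $K_{ij}=3/2$ if the classes of $i$ and $j$ are equal or adjacent, and $K_{ij}=-3/2$ otherwise. On the six classes, let $f_1=(2,1,-1,-2,-1,1)$ and $f_2=(0,1,1,0,-1,-1)$. Let $\rho_2=3/2$.

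In both cases, $K/N$ has eigenvalue $1$ on $f_1,\dots,f_k$ and eigenvalue $0$ on the constants. Its remaining eigenvalues are $0$, except for one eigenvalue $-1/2$ when $k=2$, on the vector that alternates around the cycle. Moreover, $|f_a(i)|\le2$ and
$$\sum_a|f_a(i)|/\mathbb E[f_a^2]\le2\quad\text{for every bulk row } i. \tag{5}$$

Fix a positive rational $c<1/(4\rho_k)$. Choose a rational constant $\varepsilon\in(0,\frac1{20}]$ with $\rho_k+\varepsilon<1/(4c)$. Then choose $N=O(m)$, divisible by six, such that $N\ge100m$ and $\rho_k+\varepsilon\le N/(4cn)$. Set $\delta=\varepsilon/N$.

For bulk indices $i,j$ and gates $g,h$, define
$$A_{ij}=K_{ij},\qquad A_{ig}=o_g^Tf(i),\qquad A_{gi}=-1+b_g+v_g^Tf(i),\qquad A_{gh}=b_g+Nw_{gh}.$$
All entries have absolute value at most $\rho_k+\varepsilon$. Let $C=R^T$.

**Lemma 5.4.** *Every equilibrium of this game is symmetric. The map $x\mapsto z=\mathbb E[Xf]$ is a bijection from the equilibria to the fixed points of $G$.*

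*Proof.* An equilibrium satisfies $x=\Pi(Ay/N)$ and $y=\Pi(Ax/N)$. Projections satisfy $\|\Pi(a)-\Pi(b)\|_2^2\le(\Pi(a)-\Pi(b))^T(a-b)$, so
$$\|x-y\|_2^2\le-(x-y)^T(A/N)(x-y).$$
The bulk block of $A/N$ has eigenvalues at least $-1/2$. The rest of $A/N$ has Frobenius norm at most $2\sqrt{2mn}/N<1/2$. Hence $x=y$.

On the bulk, equation (4) reads
$$(I-K/N)X=\lambda\mathbf 1+\sum_aD_af_a+\nu,\qquad\nu\ge0,\quad\nu_iX_i=0. \tag{6}$$
Let $V=\mathbb E\nu$. We check the three hypotheses of Lemma 5.3.

First, averaging (6) gives $\lambda=1-\mu-V$. We also have
$$(Ax)_g=-(1-\mu)+b_g+v_g^Tz+\sum_hw_{gh}\xi_h .$$
So the gate equations hold with $e_g=-V$.

Second, multiplying (6) by $f_a$ and averaging gives $D_a\mathbb E[f_a^2]=-\mathbb E[\nu f_a]$. By (5), $\|D\|_1\le2V$.

Third, multiply (6) by $X$ and average. The matrix $I-K/N$ is positive semidefinite and fixes the constants, so
$$(1-\mu)^2\le\lambda(1-\mu)+z^TD .$$
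Thus $z^TD\ge(1-\mu)V\ge V/2$.

Lemma 5.3 now gives $G(z)=z$, $\nu=0$ and $D=0$. Together with (6), it gives
$$\xi=\hat\xi(z),\qquad X=(1-\mu)\mathbf 1+\sum_az_af_a/\mathbb E[f_a^2]. \tag{7}$$
So $z$ determines the equilibrium.

Conversely, let $z$ be a fixed point of $G$, and define $x$ by (7) with $\mu=\frac1N\sum_g\xi_g$. Every $\xi_g$ is at most $\delta$, so $\mu\le1/20$. By (5), every $X_i$ is at least $19/20-1/5>0$. Thus $x$ is a strategy with $\mathbb E[Xf]=z$, and it satisfies (4) with $y=x$ and $\lambda=1-\mu$. ∎

**Theorem 5.5.** *Fix a rational $c>0$, and consider symmetric $L_2^2$-biased games with uniform base strategies and $d=cn$. If $c<1/6$, then finding an equilibrium is PPAD-complete. If $c<1/4$, then deciding whether there is more than one equilibrium is NP-hard.*

*Proof.* The first claim follows from Lemma 5.4 with $k=2$ and Fact 2.

For the second claim we use $k=1$ and a standard bit extraction circuit. Take a CNF formula on $\ell$ variables that is not satisfied by the all-false assignment. On input $z_1$, compute
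$$\beta_j=\operatorname{clip}\big(2^{\ell+1}(z_j-\tfrac12)\big),\qquad z_{j+1}=2z_j-\beta_j\qquad(j=1,\dots,\ell).$$
Give the two literals of variable $j$ the values $\beta_j$ and $1-\beta_j$. Let $\phi$ be the minimum over clauses of the largest value of a literal in the clause, and output $G_0=(2\phi-1)_+$.

The input $0$ is always a fixed point. If $G_0$ is positive anywhere, then rounding $\beta$ satisfies the formula. Conversely, suppose that $a_1,\dots,a_\ell$ is a satisfying assignment. The binary number $z^*=0.a_1\cdots a_\ell1$ gives $G_0(z^*)=1$, so there is a second fixed point in $[z^*,1]$. Lemma 5.4 completes the proof. ∎

### 5.4. Hardness for general games

To reach $n/\sqrt{32}$, we replace the hexagon by the Hadamard matrix
$$H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
It satisfies $H^2=2I$, and $\sigma^TH\tau=\pm2$ for all $\sigma,\tau\in\{\pm1\}^2$.

Only the row player has gates now, so they must communicate through the column player. This creates a new difficulty. The probability on the gates shifts $\lambda$ in (4) by $-\mu$, which can be far larger than the input of a deep gate. We cancel this shift exactly by making the column player measure $\mu$ and report it back.

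**The construction.** Fix a positive rational $c<1/\sqrt{32}$. Choose rationals $r\in(\sqrt2,\frac32]$ and $\varepsilon\in(0,\frac1{20}]$ with $r+2\varepsilon<1/(4c)$. Add zero gates so that $4$ divides $m$. Choose $n=N+m=O(m)$ such that $N\ge100m$, $r+2\varepsilon\le N/(4cn)$, and both $n/4$ and $n(r-1)/(8r)$ are integers. Set $\delta=\varepsilon^2/n^2$.

We label the strategies as follows.

- Each bulk row $i$ has a type $\sigma_i\in\{\pm1\}^2$, and each column $j$ has a type $\tau_j\in\{\pm1\}^2$. For each player, the four types occur equally often.
- Within each column type, a fraction $(r-1)/(2r)$ of the columns have $\omega_j=r$, and the rest have $\omega_j=-r$. Then $\mathbb E\omega=-1$, and $\chi=\omega+1$ satisfies $\mathbb E[\chi^2]=r^2-1$.
- Each gate $g$ has its own pair of columns with equal values of $\tau$ and $\omega$, and these pairs are disjoint. The function $\psi_g$ is $1$ on the first column of the pair, $-1$ on the second, and $0$ elsewhere.

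The constant function, the two coordinates of $\tau$, the function $\chi$ and the functions $\psi_g$ are pairwise orthogonal. Define
$$A_{ij}=\frac r2\sigma_i^TH\tau_j,\qquad A_{gj}=\omega_j+b_g+v_g^T\tau_j+\frac{nN}{2\varepsilon}\sum_hw_{gh}\psi_h(j),$$
$$B_{ji}=\frac1r\sigma_i^TH\tau_j,\qquad B_{jg}=\frac{\omega_j}{r^2-1}+o_g^T\tau_j+\varepsilon\psi_g(j).$$
Since $r^2>2$, all entries have absolute value at most $r+2\varepsilon$. Let $R$ be as in Section 5.2, and let $C=\frac12J+\frac{2d}{n}B^T$. Both matrices have entries in $[0,1]$.

**Lemma 5.6.** *If $(x,y)$ is an equilibrium of this game, then $z=\sum_jy_j\tau_j$ is a fixed point of $G$.*

*Proof.* Let $Y=ny$, so that $\mathbb EY=1$ and $z=\mathbb E[Y\tau]$. Let $u=\mathbb E[X\sigma]$, and define
$$W=\frac{\mu\chi}{r^2-1}+\frac\varepsilon N\sum_g\xi_g\psi_g .$$
Every entry of $W$ is at least $-\mu(\frac1{r+1}+\varepsilon)\ge-\mu$. The best response conditions for the bulk rows and for the columns are
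$$X_i=\lambda+\tfrac r2\sigma_i^THz+\nu_i, \tag{8}$$
$$Y_j=\lambda'+\tau_j^T\big(\tfrac1rHu+D\big)+W_j+\nu'_j, \tag{9}$$
where $\nu,\nu'\ge0$ and $\nu_iX_i=\nu'_jY_j=0$. Averaging (8) gives $\lambda=1-\mu-\mathbb E\nu$. We verify the hypotheses of Lemma 5.3 with $V=\mathbb E\nu+\mathbb E\nu'$.

*The gate equations.* Multiplying (9) by $\chi$ and by $\psi_h$, and averaging, gives
$$\mathbb E[\omega Y]=\mu-1+\mathbb E[\chi\nu'],\qquad\mathbb E[\psi_hY]=\frac{2\varepsilon}{nN}\xi_h+\mathbb E[\psi_h\nu'].$$
When we substitute these into (4), the terms $1-\mu$ and $\mu-1$ cancel. So the gate equations hold with
$$e_g=-\mathbb E\nu+\mathbb E[\chi\nu']+\frac{nN}{2\varepsilon}\sum_hw_{gh}\mathbb E[\psi_h\nu'].$$
Hence $|e_g|\le\mathbb E\nu+(r+1+\varepsilon)\mathbb E\nu'\le3V$.

*The size of $D$.* Multiplying (8) by $\sigma$ and (9) by $\tau$, and averaging, gives
$$u=\tfrac r2Hz+\mathbb E[\nu\sigma],\qquad z=\tfrac1rHu+D+\mathbb E[\nu'\tau].$$
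Since $H^2=2I$, substituting the first equation into the second eliminates $z$:
$$D=-\tfrac1rH\,\mathbb E[\nu\sigma]-\mathbb E[\nu'\tau]. \tag{10}$$
We have $\|H\sigma_i\|_1=\|\tau_j\|_1=2$, so $\|D\|_1\le2V$.

*The direction of $D$.* Using (8) and $\mathbb E[\nu^2]\ge(\mathbb E\nu)^2$, we get
$$0=\mathbb E[\nu X]\ge(1-\mu)\mathbb E\nu+\tfrac r2z^TH\,\mathbb E[\nu\sigma].$$
Let $\tilde\nu$ be the component of $\nu'$ orthogonal to the constants and to the coordinates of $\tau$. Then (9) can be written as $Y_j=1+\tau_j^Tz+W_j+\tilde\nu_j$. Since $\mathbb E[\nu'\tilde\nu]\ge0$ and $W_j\ge-\mu$, we get
$$0=\mathbb E[\nu'Y]\ge(1-\mu)\mathbb E\nu'+z^T\mathbb E[\nu'\tau].$$
Combining these two inequalities with (10) gives
$$z^TD\ge(1-\mu)\Big(\frac2{r^2}\mathbb E\nu+\mathbb E\nu'\Big)\ge\frac{19}{20}\cdot\frac89\,V\ge\frac V2 .$$
Lemma 5.3 now shows that $G(z)=z$. ∎

Lemma 5.6, Fact 2 and Theorem 5.2 together give our main result.

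**Theorem 5.7.** *Fix a rational $c>0$, and consider $L_2^2$-biased games with $d=cn$. If $c>1/\sqrt{32}$, then an exact equilibrium can be found in polynomial time. If $c<1/\sqrt{32}$, then finding one is PPAD-complete, even with uniform base strategies.*

## 6. Conclusions

We have determined which distance biases make equilibrium computation easy when they are strong enough, assuming that PPAD-hard problems have no polynomial-time algorithms. For each such bias we found the exponent of the required weight. For the $L_1$, $L_2^2$ and $L_\infty$ biases we also found the exact constant.

Several questions remain open. In the range $1\le s\le2$ and $1<t\le2$, we know the constant only for $s=t=2$. The Euclidean norm, $s=1$ and $t=2$, is the most natural missing case. Is it hard all the way up to $d=\sqrt n/2$?

Our $L_2^2$ reductions need exponentially small error, so they do not locate the threshold for inverse polynomial accuracy. Finally, Algorithm 1 uses bisection and convex programming. It would be interesting to know whether a strongly polynomial algorithm can reach the same thresholds.
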